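# Greedy Splitting with Sampling: A Time–Ratio Trade-off for Submodular $k$-Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy splitting approximates a minimum $k$-partition of a nonnegative submodular system on $n$ elements within factor $(1+\alpha)(1-\frac1k)$, where $\alpha$ measures the asymmetry of the function. For $\alpha\ge1$ and any positive $\varepsilon$ below an absolute constant, we obtain factor $(1+\alpha)(1-\varepsilon)$ in randomized time $n^{O(1)}(1+\varepsilon n/k)^{O(\varepsilon k)}$. For fixed $\alpha\ge1$ and $n\ge(1+\alpha)k$, this is optimal in the oracle model up to the constants in the exponents. For symmetric functions and large $k$, it improves the polynomial time factor from $2-\frac2k$ to $2-h(\frac1k+\sqrt{(\ln n)/n})$, for any constant $h$.

## 1 Introduction

Consider a set $V$ of $n$ elements and a function $f:2^V\to\mathbf R$. We call $f$ *submodular* if $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$ always holds, and *symmetric* if complementary sets have equal values. In the *$k$-partition problem in submodular systems* ($k$-PPSS), the input is a nonnegative submodular $f$ and an integer $2\le k\le n-1$. The task is to divide $V$ into nonempty sets $V_1,\dots,V_k$ with $\sum_i f(V_i)$ minimum. We access $f$ through a value oracle, and charge unit time for a query or an arithmetic operation.

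The symmetric case is denoted by $k$-PP3S. It contains the $k$-partition problems for cut functions of hypergraphs ($k$-PPH) and of graphs ($k$-PPG).

Our starting point is the theorem of Zhao, Nagamochi and Ibaraki [18, 19]. Their greedy splitting algorithm has guarantee $(1+\alpha)(1-\frac1k)$ whenever

$$\sum_{i=1}^k f(V-V_i)\le\alpha\sum_{i=1}^k f(V_i)\quad\text{for all $k$-partitions }\{V_1,\dots,V_k\}.\tag{1}$$

One may take $\alpha=k-1$ in general and $\alpha=1$ for symmetric $f$. The latter gives the factor $2-\frac2k$ of Saran and Vazirani [14] for graphs and of Queyranne [12] for the $k$-PP3S.

To our knowledge, $2-\frac2k$ has remained the best polynomial time guarantee for the $k$-PP3S with $k$ in the input (see [1, 2]). Better factors are known in special cases. They are about $2-\frac3k$ for the $k$-PPH [18] and about $2-\frac hk$, for any constant $h$, for the $k$-PPG [17]. Monotone functions admit factor $\frac43$ [2], and graphs admit an approximation scheme parameterized by $k$ [9]. For small $k$, exact algorithms are given in [10, 6, 8] ($k=3,4,5$). Enumerating terminals in $n^{k+O(1)}$ time gives factor $\frac32-\frac1k$ for the $k$-PP3S [3] and $2-\frac2k$ for the $k$-PPSS [4].

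On the negative side, Santiago [13] showed that polynomially many queries cannot beat 2 by a constant for the $k$-PP3S. His instances have $k=\frac n2+1$ and exclude factor $2-\omega(\sqrt{(\ln n)/n})$. So for $\alpha=1$ only the term $\frac1k$ can be improved in polynomial time. We determine how far it can be improved. Put

$$\Phi(n,k,\varepsilon)=\Bigl(1+\frac{\varepsilon n}{k}\Bigr)^{\varepsilon k},\qquad \varepsilon^*(n,k)=\sqrt{\frac{\ln n}{n}}+\frac{\ln n}{k\ln(2+n\ln n/k^2)},\qquad \varepsilon_0=4\cdot10^{-8}.$$

We first show that, for $\alpha\ge1$ and $0<\varepsilon\le\varepsilon_0$, factor $(1+\alpha)(1-\varepsilon)$ is attainable in randomized time $(n\Phi)^{O(1)}$ and in deterministic time $n^{O(1+\varepsilon k)}$ (Theorem 2). In randomized polynomial time, $\frac1k$ can therefore be replaced by $\min\{\varepsilon_0,h\varepsilon^*\}$ for any constant $h$. When $k=\Theta(n)$, this raises the term from order $1/n$ to order $\sqrt{(\ln n)/n}$.

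We next show that $\frac16\Phi^{\Omega(1)}-k$ queries are necessary, for each fixed $\alpha\ge1$ and $n\ge(1+\alpha)k$ (Theorem 3). In this range the order $\varepsilon^*$ is best possible.

Several ideas come from earlier work. The greedy framework is that of [18]. Exploiting near-minimum cuts when the greedy bound is almost tight is the strategy of Gupta, Lee and Li [5] for graphs. Minimizing a submodular function against random weights is due to Svitkina and Fleischer [16], and our hard instances generalize those of [16, 13]. Uncrossing inequalities related to Lemma 1 appear in [6], and the block argument in Lemma 4 resembles arguments for branch-width [11].

## 2 $k$-PPSS and Greedy Splitting with Long Splits

We rely on two known algorithms.

**Theorem 1 (Schrijver [15]; Okumoto, Fukunaga and Nagamochi [10])** *For a submodular function given by an oracle, a minimizing set and a minimum 3-partition can each be computed in polynomial time.* □

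The result of [10] is stated for nonnegative functions, which can be arranged by adding a constant. Minimization with prescribed elements inside or outside the set is also covered, and hence so is the minimum 2-partition problem.

Until the end of Section 4, $f$ is submodular with $f(\emptyset)=0$, and

$$0<\varepsilon\le\varepsilon_0,\qquad\delta=\tfrac1{50},\qquad\sigma=\varepsilon/\delta^2\le10^{-4},\qquad\eta=120\sigma .$$

For $Y\subseteq W\subseteq V$ and an indexed family $\mathcal X$ of disjoint, possibly empty, subsets of $W$, define

$$\tau(\mathcal X)=\sum_{X\in\mathcal X}f(X)-f\bigl(\textstyle\bigcup\mathcal X\bigr),\qquad g_W(Y)=\tau(\{Y,W-Y\}),\qquad c_W(\mathcal X)=\tau\bigl(\mathcal X\cup\{W-\textstyle\bigcup\mathcal X\}\bigr).$$

We call $\tau(\mathcal X)$ the *cost* of $\mathcal X$. The families $\mathcal X\cap Y$ and $\mathcal X-Y$ are formed member by member.

The function $g_W$ is symmetric and submodular on $W$ and vanishes on $\emptyset$. Every such function $\varphi$ is nonnegative and satisfies $\varphi(A-B)+\varphi(B-A)\le\varphi(A)+\varphi(B)$. Its values on $A\cup B$, $A\cap B$, $A-B$ and $A\triangle B$ are all at most $\varphi(A)+\varphi(B)$.

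**Lemma 1** *(a) The cost $\tau$ is nonnegative, and does not increase when members are merged or replaced by subsets.*

*(b) If $\mathcal A$ and $\mathcal B$ together form a partition of $W$ and $Y\subseteq W$, then*
$$c_W(\mathcal A\cap Y)+c_W(\mathcal B-Y)\le\tau(\mathcal A\cup\mathcal B)+g_W(Y).$$

*(c) Let $\mathcal H$ and $\mathcal R$ be partitions of a set $V'$. Let $\mathcal R_W$ $(W\in\mathcal H)$ be disjoint subfamilies of $\mathcal R$, and let $Z\subseteq V'$. Then*
$$\sum_{W\in\mathcal H}g_W(Z\cap W)\le g_{V'}(Z)+\tau(\mathcal H),\qquad \sum_{W\in\mathcal H}c_W(\mathcal R_W\cap W)\le\tau(\mathcal R)+\tau(\mathcal H).$$

**Proof.** (a) Nonnegativity and merging follow from subadditivity on disjoint sets. For replacing $X$ by $X'\subseteq X$, apply submodularity to $X$ and $\bigcup\mathcal X-(X-X')$.

(b) Put $A=\bigcup\mathcal A$. By (a), the left side is at most $\tau(\mathcal A)+\tau(\mathcal B)+g_W(A\cap Y)+g_W(A\cup Y)$. Now use the submodularity of $g_W$ and the identity $\tau(\mathcal A\cup\mathcal B)=\tau(\mathcal A)+\tau(\mathcal B)+g_W(A)$.

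(c) By (a), every $S\subseteq V'$ satisfies $\sum_W f(S\cap W)\le f(S)+\tau(\mathcal H)$. Taking $S=Z$ and $S=V'-Z$ gives the first inequality.

For the second, (a) lets us assume that the $\mathcal R_W$ cover $\mathcal R$. Put $A_W=\bigcup\mathcal R_W$ and $D=\bigcup_W(W-A_W)$. The sets $W\cup A_W$ cover $D$ twice and $V'-D$ once. Applying submodularity to each of them and the union of its predecessors gives $\sum_W f(W\cup A_W)\ge f(V')+f(D)$. Hence

$$\sum_W f(W\cap A_W)\le\sum_W f(A_W)+\tau(\mathcal H)-f(D).$$

Taking $S=D$ above gives $\sum_W(f(W-A_W)-f(W))\le f(D)-f(V')$. Finally,
$$c_W(\mathcal R_W\cap W)\le\tau(\mathcal R_W)+f(W\cap A_W)+f(W-A_W)-f(W).$$
Summing over $W$ proves the claim. □

We next specify the main subroutine. Fix $W\subseteq V$ and reals $\lambda>0$ and $1\le b\le2k$. A partition $\mathcal Q$ of $W$ is *cheap* if

$$1\le|\mathcal Q|-1\le(1+\delta)b\qquad\text{and}\qquad\tau(\mathcal Q)\le\tfrac78\lambda(|\mathcal Q|-1).$$

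A set $Y\subseteq W$ is *light* if $g_W(Y)\le\lambda$. For $M\subseteq W$, consider the hypergraph on $W$ whose edges are the light sets with at most one element of $M$. Its connected components are the *$M$-classes*. Deleting elements from $M$ can only merge classes.

A *configuration* in $W$ consists of a set $M\subseteq W$ of *markers* with $2\le|M|\le b$, disjoint sets $X_v\ni v$ $(v\in M)$, and a set $U\subseteq W$, such that

- the *remainder* $X_0=W-\bigcup_{v\in M}X_v$ is nonempty;
- each $X_v$ $(v\in M)$ is contained in $U$ and in a single $M$-class;
- $U$ meets at most $b$ of the $M$-classes.

With $e(U)=\max\{0,g_W(U)-3\lambda\}$, the *value* of the configuration is

$$\frac{2|M|+1}{3}\,\lambda-c_W(\{X_v\}_{v\in M})-\frac{e(U)}\eta .\tag{2}$$

It is *good* if its value is nonnegative. The next lemma is proved in Section 4.

**Lemma 2** *There is a randomized procedure* SPLIT$(W,\lambda,b)$ *that runs in $(n\Phi(n,k,\varepsilon))^{O(1)}$ time and returns a cheap partition of $W$ or nothing. If a good configuration exists, it returns a cheap partition with probability at least $1-n^{-3}$. A deterministic version does so always, in $n^{O(1+\varepsilon k)}$ time.*

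A call *fails* if it returns nothing although a good configuration exists. Our *long splitting algorithm* (LSA) is given in Table 1.

Table 1: Long splitting algorithm (LSA) for the $k$-PPSS.

| | |
|---|---|
| 1 | $\mathcal P\leftarrow\{V\}$; |
| 2 | **while** $\lvert\mathcal P\rvert<k$ **do** |
| 3 | $\quad K\leftarrow k-\lvert\mathcal P\rvert$; $\ \mu\leftarrow\min\{g_W(S):\emptyset\ne S\subsetneq W\in\mathcal P\}$; |
| 4 | $\quad$ **if** $\mu>0$ **then** call SPLIT$(W,\frac{\mu}{1-2\delta},(1+\delta)K)$ for each $W\in\mathcal P$; |
| 5 | $\quad$ **if** some call returned a partition $\mathcal Q$ of a member $W$ **then** |
| 6 | $\qquad$ merge members of $\mathcal Q$ while $\lvert\mathcal Q\rvert>K+1$, and replace $W$ by $\mathcal Q$ (*long split*); |
| 7 | $\quad$ **else** split a member in two at cost $\mu$ (*short split*); |
| 8 | **end** |
| 9 | Output $\mathcal P$. |

The cost of the output is the sum of the costs of the splits. By Lemma 1(a), a long split that adds $s$ members costs at most

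$$\frac78\cdot\frac{(1+\delta)^2}{1-2\delta}\,\mu s\le(1-\delta)\mu s.\tag{3}$$

The performance analysis rests on the following lemma.

**Lemma 3** *Let $\mathcal P^*=\{V_1,\dots,V_k\}$ be any $k$-partition, ordered so that the numbers $g_i=g_V(V_i)$ are nondecreasing. Put $G=\sum_ig_i$ and $\Gamma=\max\{G,2\tau(\mathcal P^*)\}$. The cost $C$ of the output of LSA is at most $(1-\frac1k)G$. If no call fails, then $C\le(1-\varepsilon)\Gamma$.*

**Proof.** Consider a round with $|\mathcal P|=j$. The sets $V_1,\dots,V_j$ cannot all be unions of members of $\mathcal P$, since they do not cover $V$. So one of them divides a member, and Lemma 1(a) gives $\mu\le g_j$, as in [18]. Together with (3), this shows $C\le g_1+\dots+g_{k-1}$, which proves the first claim.

If $C_s$ is the total cost of the short splits, we also get $C\le C_s+(1-\delta)(G-C_s)$. Suppose that $C>(1-\varepsilon)\Gamma$. Then $\Gamma>0$ and

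$$C_s>(1-\delta\sigma)\Gamma,\qquad C-C_s<\delta\sigma\Gamma.\tag{4}$$

We will find a round that makes a short split although some member has a good configuration.

*Choosing the round.* Let $q$ be the largest index with $g_q+\dots+g_k\ge\sigma\Gamma$. It exists by (4), and $\lambda_0=g_q$ is positive. Call $V_i$ *heavy* if $i>q$. The values $g_i$ of the heavy sets sum to less than $\sigma\Gamma$, so there are at most $\sigma\Gamma/\lambda_0$ heavy sets.

For $t\ge0$, let $\nu(t)$ be the number of indices with $g_i\le t$. Let $j(t)$ be the value of $|\mathcal P|$ just before the first short split of cost more than $t$, or $k$ if there is none. From $\mu\le g_j$ we get $j(t)\ge\nu(t)$. At most $k-j(t)$ short splits cost more than $t$, and $G=\int_0^\infty(k-\nu(t))\,dt$. Therefore

$$\int_0^\infty(j(t)-\nu(t))\,dt\le G-C_s<\delta\sigma\Gamma .$$

Fix $t\in[(1-2\delta)\lambda_0,(1-\delta)\lambda_0]$ with $j(t)-\nu(t)\le\sigma\Gamma/\lambda_0$. If $j(t)=k$, then $C_s\le\sum_i\min\{g_i,t\}\le G-\delta\sigma\Gamma$, contrary to (4). So there is a first short split of cost more than $t$.

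Let $\mathcal P,K,\mu$ refer to the start of its round. That round called SPLIT with $\lambda=\mu/(1-2\delta)>\lambda_0$ and $b=(1+\delta)K$.

*Comparing $\mathcal P$ with $\mathcal P^*$.* Delete the common members of $\mathcal P$ and $\mathcal P^*$. What remains are partitions $\mathcal H\subseteq\mathcal P$ and $\mathcal R\subseteq\mathcal P^*$ of one nonempty set $V'$, with $|\mathcal R|=K+|\mathcal H|$.

Since $\mu>t$, each $V_i$ with $g_i\le t$ is a union of some number $a_i$ of members of $\mathcal P$. It contributes at most $2(a_i-1)$ members to $\mathcal H$. Hence

$$|\mathcal H|\le2(j(t)-\nu(t))\le2\sigma\Gamma/\lambda_0 .$$

Intersect all earlier splits with $V'$. Their costs do not increase, and the new costs sum to $\tau(\mathcal H)$. Fewer than $|\mathcal H|$ of these splits remain nontrivial. Thus (4) gives

$$\tau(\mathcal H)\le t|\mathcal H|+\delta\sigma\Gamma\le3\sigma\Gamma .$$

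The present and later rounds cost at most $g_{k-K}+\dots+g_{k-1}\le K\lambda_0+\sigma\Gamma$. So $\tau(\mathcal P)\ge(1-2\sigma)\Gamma-K\lambda_0$, and

$$0\le\tau(\mathcal R)=\tau(\mathcal P^*)-\tau(\mathcal P)+\tau(\mathcal H)\le K\lambda_0-(\tfrac12-5\sigma)\Gamma\le K\lambda_0-0.49\,\Gamma .$$

In particular $\Gamma\le3K\lambda_0$. Also $\Gamma\ge G\ge K\mu=0.96K\lambda$. We conclude that at most $3\sigma K$ sets are heavy, and

$$|\mathcal H|\le6\sigma K,\qquad\tau(\mathcal H)\le9\sigma K\lambda,\qquad\tau(\mathcal R)\le0.53K\lambda.\tag{5}$$

*Finding a good configuration.* Let $Z$ be the union of the heavy members of $\mathcal R$. Choose one marker in each other member of $\mathcal R$. For $W\in\mathcal H$, let $M_W$ be the set of markers in $W$, let $X_v=V_i\cap W$ for the marker $v\in V_i\cap W$, and let $U_W=W-Z$.

If the remainder in $W$ is empty, drop one marker. Then discard $W$ if fewer than two markers are left. At least $K-3\sigma K-2|\mathcal H|\ge(1-15\sigma)K$ markers survive.

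For non-heavy $V_i\in\mathcal R$, the set $V_i\cap W$ is light and has at most one marker. These sets cover $U_W$, and there are at most $|\mathcal R|\le b$ of them. So each surviving $W$ carries a configuration. By Lemma 1(c) and (5),

$$\sum_W c_W(\{X_v\}_{v\in M_W})\le0.54K\lambda,\qquad\sum_W g_W(U_W)\le\sigma\Gamma+\tau(\mathcal H)\le12\sigma K\lambda .$$

The values of the configurations therefore sum to at least
$$\bigl(\tfrac23(1-15\sigma)-0.54-0.1\bigr)K\lambda>0.$$
One of them is good, so a call has failed. □

**Theorem 2** *Let $(V,f)$ be a nonnegative submodular system satisfying (1) with $\alpha\ge1$, and let $0<\varepsilon\le\varepsilon_0$. With probability at least $1-\frac1n$, LSA approximates the $k$-PPSS within factor*
$$(1+\alpha)\bigl(1-\max\{\varepsilon,\tfrac1k\}\bigr)$$
*in $n^{O(1)}(1+\varepsilon n/k)^{O(\varepsilon k)}$ time. Its deterministic version achieves the same factor in $n^{O(1+\varepsilon k)}$ time.*

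**Proof.** Lowering $f(\emptyset)$ to 0 preserves submodularity, the objective and (1). There are at most $n^2$ calls, so Lemma 2 gives the time and probability bounds.

Apply Lemma 3 to an optimal partition, whose objective value we denote by OPT. By (1), $G\le(1+\alpha)\mathrm{OPT}-kf(V)$. Since $\alpha\ge1$, it follows that $\Gamma\le(1+\alpha)\mathrm{OPT}-2f(V)$. With $\varepsilon'=\max\{\varepsilon,\frac1k\}\le\frac12$, the output has objective value
$$C+f(V)\le(1-\varepsilon')\Gamma+f(V)\le(1-\varepsilon')(1+\alpha)\mathrm{OPT}.\qquad\square$$

To see when the time is polynomial, write $\ln\Phi=\frac{k^2}n\,y\ln(1+y)$ with $y=\varepsilon n/k$. The solution of $y\ln(1+y)=z$ is $\Theta(\sqrt z+z/\ln(2+z))$. Hence $\ln\Phi(n,k,\varepsilon^*)=\Theta(\ln n)$. Multiplying $\varepsilon$ by $h\ge1$ multiplies $\ln\Phi$ by a factor between $h$ and $h^2$. Thus

$$\Phi(n,k,\varepsilon)=n^{O(1)}\iff\varepsilon=O(\varepsilon^*(n,k)).\tag{6}$$

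**Corollary 1** *Fix $h>0$. Instances of the $k$-PPSS satisfying (1) with $\alpha\ge1$ can be approximated within factor $(1+\alpha)(1-\min\{\varepsilon_0,h\varepsilon^*\})$ in randomized polynomial time.* □

Since $\varepsilon^*=\Omega(\frac1k+\sqrt{(\ln n)/n})$, the case $\alpha=1$ yields the following.

**Corollary 2** *Fix $h>0$ and let $k$ be sufficiently large in terms of $h$. The $k$-PP3S, and hence the $k$-PPH, can be approximated within factor $2-h(\frac1k+\sqrt{(\ln n)/n})$ in randomized polynomial time, and within factor $2-\frac hk$ in deterministic polynomial time.* □

Lemma 3 does not need nonnegativity, so it also covers the two VLSI objectives studied in [18]. A hyperedge meeting $p\ge2$ members is charged $p-1$ times in $cost_1$ and once in $cost_2$. Let $d_{\max}\ge2$ bound the hyperedge sizes.

If $f(S)$ is the weight of the hyperedges meeting $S$, then $\tau=cost_1$ and $G\le2\tau(\mathcal P^*)$. If $f(S)$ is minus the weight of the hyperedges inside $S$, then $\tau=cost_2$ and $G\le\min\{k,d_{\max}\}\tau(\mathcal P^*)$.

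**Corollary 3** *For $0<\varepsilon\le\varepsilon_0$, the objectives $cost_1$ and $cost_2$ can be approximated within factors $2(1-\varepsilon)$ and $\min\{k,d_{\max}\}(1-\varepsilon)$, respectively, with the time and probability bounds of Theorem 2.* □

## 3 Finding Small Sparse Sets

This section provides the sampling step used by SPLIT. Let $\xi$ be binomial or hypergeometric with mean $m>0$. The Chernoff–Hoeffding bounds [7] imply, for $y>0$,

$$\Pr[\xi\ge m+y]\le(1+y/m)^{-y/2},\qquad\Pr[\xi\le m-y]\le(1+y/m)^{-y/2}.\tag{7}$$

Let $\varphi$ be a symmetric submodular function on a set $T$ of at most $n$ elements, with $\varphi(\emptyset)=0$. Given an integer $r\le|T|$, call $S\subseteq T$ *sparse* if $1\le|S|\le(1+\delta)r$ and $\varphi(S)\le|S|$.

**Lemma 4** *Let $1\le d\le r$ be given, and suppose that some $R\subseteq T$ has $|R|=r$ and $\varphi(R)\le d$. A sparse set can be found deterministically in $n^{O(d)}$ time. One can also be found with probability at least $1-n^{-3}$ in $n^{O(1)}(1+dn/r^2)^{O(d)}$ time. The time bounds hold whether or not $R$ exists.*

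**Proof.** Both algorithms choose $A\subseteq T$ and $\theta\in[0,1]$, put $\omega(S)=|S\cap A|-\theta|S|$, and compute a set $S$ maximizing $\omega(S)-4\varphi(S)$. Note that $R$ itself is sparse.

*Deterministic algorithm.* If $r\le206d$, enumerate all $r$-subsets. Otherwise try all $A$ of size $a=\lceil205d\rceil$, with $\theta=a/((1+\delta)r)$. When $A\subseteq R$, we have $\omega(R)=a/51>4\varphi(R)$. The maximizer then satisfies $\omega(S)>4\varphi(S)\ge0$, so it is sparse.

*Parameters of the randomized algorithm.* Put
$$L=\ln n+d\ln(1+dn/r^2),\qquad p=\frac r{20n},\qquad\psi(x)=rx\ln(1+x/p).$$
Let $x$ be the first of $\frac dr,\frac{2d}r,\frac{4d}r,\dots$ with $\psi(x)\ge10^4\ln n$. Since $\psi(2x)\le4\psi(x)$, we have $\psi(x)=O(L)$. Put $\Delta=408x$ and $\theta=p+402x$.

If $\Delta>\frac1{20}$, then $\psi(x)=\Omega(r\ln(en/r))$, and we can enumerate all $r$-subsets in $e^{O(L)}$ time. So assume $\Delta\le\frac1{20}$.

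*Blocks.* Put $w=r/8$, and call a set *large* if it has more than $(1+\delta)r$ elements. The algorithm stops as soon as any set it forms is sparse. We may therefore assume that

$$\text{every set $D$ that we form is large or satisfies }|D|\le\varphi(D).\tag{8}$$

We maintain disjoint large sets $B_1,\dots,B_m$, called *blocks*, with $\varphi(B_j)\le3w$. Initially there are none. An *update* adds a block or replaces one by a proper subset, so there are at most $n^2$ updates.

For $J\subseteq\{1,\dots,m\}$, let $C_J$ minimize $\varphi$ among the sets that contain the blocks indexed by $J$ and avoid the other blocks. We take $C_\emptyset=\emptyset$. The other $C_J$ are computed, when needed, by a fixed deterministic algorithm.

**Claim.** *Given $S$ with $\varphi(S)\le w$, in polynomial time we can find a sparse set, make an update, or find $J$ with $|S\triangle C_J|\le4\varphi(S)$.*

We process the blocks in order, starting with $S'=S$. We maintain $\varphi(S')\le\varphi(S)$ and $|S\triangle S'|\le2\varphi(S)$, and ensure that $S'$ divides no processed block.

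Suppose that $S'$ divides the next block $B$. The pieces $B\cap S'$ and $B-S'$ have $\varphi$-value at most $4w$. As $|B|>8w$, (8) shows that at least one is large. If a large piece has value at most $3w$, it replaces $B$, and we have an update. So assume that every large piece has value more than $3w\ge\varphi(B)$. Then the inequalities before Lemma 1 give:

- if $B\cap S'$ is large, then $\varphi(S'\cup B)<\varphi(S')$;
- if $B-S'$ is large, then $\varphi(S'-B)<\varphi(S')$.

The pieces cannot both be large. Otherwise $B=(S'\cup B)\triangle(S'-B)$ would have value less than $2w$, and then $\varphi(B\cap S')<3w$.

Replace $S'$ by $S'\cup B$ in the first case and by $S'-B$ in the second. By (8) this moves at most $4w$ elements. Now $|S\triangle S'|\le6w$, so this set is not large. Hence (8) restores $|S\triangle S'|\le\varphi(S\triangle S')\le2\varphi(S)$.

At the end, let $J$ index the blocks inside $S'$. Then $\varphi(C_J)\le\varphi(S')$. The set $S'\triangle C_J$ avoids all blocks and has value at most $2\varphi(S)$. If it is large, it becomes a new block. Otherwise it has at most $2\varphi(S)$ elements. This proves the claim.

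*Trials.* A trial puts each element of $T$ into $A$ independently with probability $p$, computes the maximizer $S$, and applies the claim if $\varphi(S)\le w$. For the blocks present at the start of the trial, consider the event

$$\mathcal E:\qquad|A|\le r/2,\qquad\omega(R)>4d,\qquad\omega(C_J)\le0\ \text{ for all }J .$$

On $\mathcal E$ we have $4\varphi(S)<\omega(S)\le|A|$, so $\varphi(S)\le w$. The third outcome of the claim would give $\omega(S)\le\omega(C_J)+|S\triangle C_J|\le4\varphi(S)$, which is impossible. So on $\mathcal E$ the trial finds a sparse set or makes an update. It remains to show $\Pr[\mathcal E]\ge e^{-O(L)}$, since then $e^{O(L)}$ trials suffice.

Let $\Pr'$ be the distribution in which elements of $R$ are chosen with probability $p+\Delta$ instead of $p$. Under $\Pr'$ we can write $A=A_0\cup A_1$, where $A_0$ has the original distribution and $|A_1|$ is binomial with parameters $r$ and $\Delta$. Consider the conditions

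1. $|A|\le r/2$;
2. $|A\cap R|\ge(p+\Delta-x)r$ and $|A_1|\le(\Delta+x)r$;
3. $|A_0\cap C_J|\le(p+x)|C_J|$ for all $J$.

By Markov's inequality, the first fails with probability at most $\frac15$.

From $10^4\ln n\le\psi(x)\le\min\{rx^2/p,\ rx\ln n\}$ we get $(p+\Delta)/(rx^2)<0.05$. By Chebyshev's inequality, the second fails with probability at most $0.1$.

Since $|C_J|\ge|J|r$, (7) shows that the third fails with probability at most $\sum_{j\ge1}n^je^{-j\psi(x)/2}<0.1$.

Under the three conditions, $\omega(R)\ge5xr>4d$. For $J\ne\emptyset$ the set $C_J$ is large, so
$$|A\cap C_J|\le\Bigl(p+x+\frac{409x}{1+\delta}\Bigr)|C_J|\le\theta|C_J|.$$
Hence $\Pr'[\mathcal E]\ge\frac12$.

The relative entropy of $\Pr'$ with respect to $\Pr$ is at most the sum of the relative entropies in both directions. That sum equals
$$r\Delta\ln\Bigl(1+\frac{\Delta}{p(1-p-\Delta)}\Bigr)=O(\psi(x)).$$
By the log-sum inequality, the same relative entropy is at least $\Pr'[\mathcal E]\ln(1/\Pr[\mathcal E])-\ln2$. Thus $\Pr[\mathcal E]\ge e^{-O(L)}$. □

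## 4 Long Splits via Sparse Sets

We now construct SPLIT. Fix $W,\lambda,b$, and write $g=g_W$ and $\bar Y=W-Y$. We first simplify a good configuration until its sets can be recognized from three elements.

**Lemma 5** *Suppose that $W$ has a good configuration and that every 3-partition of $W$ costs more than $\frac53\lambda$. Then there are a good configuration with $|M|\ge3$ and a 3-element set $B$ such that every $X_v$ $(v\in M)$ is a $B$-class.*

**Proof.** Take a good configuration with $|M|$ minimum, and put $c=c_W(\{X_v\}_{v\in M})$. If $|M|=2$, then (2) gives a 3-partition of cost at most $\frac53\lambda$. So $|M|\ge3$.

*Step 1: no light set has two or more markers on each side.* Suppose that $Y$ is such a set. If $X_0$ lies on one side, name the sides so that $X_0\subseteq Y$. Otherwise name them so that $g(U-Y)\ge g(U\cap Y)$. Pick $u\in M-Y$, and form two configurations.

- The first has markers $M_1=(M\cap Y)\cup\{u\}$. Its sets are $X_v\cap Y$ for $v\in M\cap Y$, and $\bar Y\cup\bigcup_{v\in M-Y}X_v$ for $u$. It has $U_1=U\cup\bar Y$, and its remainder is $X_0\cap Y\ne\emptyset$.
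- The second has markers $M_2=M-Y$ and sets $X_v-Y$. Its set $U_2$ is whichever of $U$ and $U-Y$ has the smaller $g$-value.

The set $\bar Y$ is light, contains only one element of $M_1$, and meets every $X_v$ with $v\in M-Y$. So the set of $u$ lies in one $M_1$-class, and $U_1$ meets the same $M_1$-classes as $U$. The other requirements are inherited. Both configurations have at least two and fewer than $|M|$ markers.

Apply Lemma 1(b) with $\mathcal A=\{X_0\}\cup\{X_v:v\in M\cap Y\}$. It shows that the two costs sum to at most $c+\lambda$. Since $|M_1|+|M_2|=|M|+1$, the first terms of (2) also sum to the old first term plus $\lambda$. It remains to show

$$e(U_1)+e(U_2)\le e(U),\tag{9}$$

for then one of the two configurations is good, contrary to minimality.

If $X_0\subseteq Y$, then $U_1=U$ and $U-Y=\bar Y$ is light, so (9) holds. Otherwise
$$g(U)\le2g(U-Y)\qquad\text{and}\qquad g(U_1)+g(U-Y)\le g(U)+\lambda .$$
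If $g(U-Y)\le\lambda$, these give $e(U_1)=e(U_2)=0$. If $g(U-Y)>\lambda$, then both $g(U_1)$ and $g(U_2)$ are at most $g(U)$. This proves (9) when one of $e(U_1),e(U_2)$ is zero. When both are positive, their sum is at most $g(U)-5\lambda\le e(U)$.

*Step 2: a light set with at most one marker lies in $X_0$ or in a single $X_v$.* Suppose that $Y$ is a counterexample. Choose $v\in M$ such that $Y$ meets $X_v$, taking the marker in $Y$ if there is one. Put $u=0$ if $Y$ meets $X_0$. Otherwise choose $u\in M-\{v\}$ such that $Y$ meets $X_u$.

Apply Lemma 1(b) with $\mathcal A=\{X_v,X_u\}$. As $|M|\ge3$, the term $c_W(\mathcal A\cap Y)$ is the cost of a 3-partition, so it exceeds $\frac53\lambda$. Thus, if we form the member $X_v\cup X_u\cup Y$ and remove $Y$ from all other members, the cost falls by more than $\frac23\lambda$.

If $u=0$, make the new member the remainder and drop the marker $v$. Otherwise give it the marker $v$ and drop $u$. In the latter case it lies in $U$ and in one $M$-class.

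Keeping $U$, we obtain a configuration with one marker fewer. The first term of (2) falls by only $\frac23\lambda$, so this configuration is good. This again contradicts minimality.

By Step 2, each $X_v$ is exactly an $M$-class. Let $B$ consist of any three markers. By Step 1, a light set has at most one element of $M$ if and only if it has at most one element of $B$. So the $M$-classes are the $B$-classes. □

For a 3-element set $B$, the $B$-classes are computable in polynomial time. Indeed, two elements lie in a common light set with at most one element of $B$ exactly when some light set contains both and avoids two elements of $B$. This takes at most three minimizations of $g$ to test.

Fix $B$ and $o\in W$. Choose a representative $u$ from each $B$-class $N_u$ not containing $o$, and let $T$ be the set of representatives. For $S\subseteq T$ define

$$H(S)=\min\Bigl\{\sum_{u\in T}f(Z\cap N_u)+f(W-Z)-f(W)\ :\ S\subseteq Z\subseteq\bigcup_{u\in S}N_u\Bigr\}.$$

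A minimizer $Z$ gives a partition $\mathcal Q(S)=\{Z\cap N_u:u\in S\}\cup\{W-Z\}$ with $|S|+1$ nonempty members and cost $H(S)$. In particular $H\ge0$ and $H(\emptyset)=0$.

**Lemma 6** *The function $H$ is submodular, and $H(S)$ and $\mathcal Q(S)$ are computable in polynomial time. For all $S\subseteq T$ and $U\subseteq W$,*
$$H(S\cap U)+H(S-U)\le H(S)+g(U).$$

**Proof.** The minimized expression is submodular in $Z$. If $Z,Z'$ are feasible for $S,S'$, then $Z\cap Z'$ and $Z\cup Z'$ are feasible for $S\cap S'$ and $S\cup S'$. With Theorem 1, this proves the first sentence.

For the inequality, apply Lemma 1(b) to $\mathcal Q(S)$ with $Y=U$ and $\mathcal A=\{Z\cap N_u:u\in S\cap U\}$. The union of $\mathcal A\cap U$ is feasible for $S\cap U$. Deleting the member $W-Z-U$ from $\mathcal B-U$ does not increase $c_W$, and leaves a family whose union is feasible for $S-U$. □

The procedure is given in Table 2.

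Table 2: Procedure SPLIT$(W,\lambda,b)$.

| | |
|---|---|
| 1 | **if** $\lvert W\rvert\ge3$ **then** list a minimum 3-partition of $W$; |
| 2 | **for** each 3-element set $B\subseteq W$ and each $o\in W$ **do** |
| 3 | $\quad$ construct $T$ and $H$, and find $T_1\subseteq T$ minimizing $F(S)=H(S)-\frac56\lambda\lvert S\rvert$; |
| 4 | $\quad$ list $\mathcal Q(S)$ for every $S\subseteq T_1$ with $1\le\lvert S\rvert\le144$; |
| 5 | $\quad$ define $\varphi(S)=\frac{24}\lambda\bigl(H(S)+H(T_1-S)-H(T_1)\bigr)$ for $S\subseteq T_1$; |
| 6 | $\quad$ **for** each integer $r$ with $144<r\le\min\{b,\lvert T_1\rvert\}$ **do** |
| 7 | $\qquad$ run Lemma 4 on $(T_1,\varphi)$ with $d=24(3+\eta r)$, and list $\mathcal Q(S)$ if it finds a sparse set $S$; |
| 8 | Return a cheap partition from the list, if there is one. |

**Proof of Lemma 2.** The function $\varphi$ is symmetric and submodular with $\varphi(\emptyset)=0$, and $1\le d\le r$ in step 7. So Lemma 4 applies.

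If $\eta r\le3$, then $d\le144$ and step 7 takes polynomial time. Otherwise $d\le48\eta r=O(\varepsilon r)$. Step 7 then takes $(n\Phi(n,r,\varepsilon))^{O(1)}$ randomized time or $n^{O(1+\varepsilon r)}$ deterministic time. Since $r\le2k$ and $\Phi(n,r,\varepsilon)$ increases with $r$, the time bounds follow.

Suppose that a good configuration exists. A 3-partition of cost at most $\frac53\lambda$ is cheap, so we may assume that there is none. Take the configuration and the set $B$ of Lemma 5, and consider an iteration with this $B$ and with $o\in X_0$.

Let $M'\subseteq T\cap U$ consist of the representatives of the classes $X_v$. Since $|M|\ge3$, (2) gives $H(M')\le\frac79\lambda|M'|-e(U)/\eta$. Put $S_0=M'\cap T_1$. By submodularity and the choice of $T_1$,

$$F(S_0)\le F(M')+F(T_1)-F(M'\cup T_1)\le F(M')<-e(U)/\eta\le0.\tag{10}$$

Thus $S_0\ne\emptyset$ and $H(S_0)\le\frac56\lambda|S_0|$. Put $R=T_1\cap U\supseteq S_0$ and $r=|R|$. We have $r\le b$, because $U$ meets at most $b$ classes. If $r\le144$, then step 4 lists the cheap partition $\mathcal Q(S_0)$.

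Suppose that $r>144$. From (10) and $H\ge0$ we get $e(U)\le\eta\lambda r$, so $g(U)\le(3+\eta r)\lambda$. Lemma 6 now gives $\varphi(R)\le24(3+\eta r)$. Hence step 7 finds a sparse set $S$, with the probability stated in Lemma 4. Since $F(T_1)\le F(T_1-S)$,

$$H(S)=\frac{\lambda}{24}\varphi(S)+H(T_1)-H(T_1-S)\le\Bigl(\frac1{24}+\frac56\Bigr)\lambda|S|=\frac78\lambda|S| .$$

Also $1\le|S|\le(1+\delta)b$, so $\mathcal Q(S)$ is cheap. □

## 5 Lower Bound in the Oracle Model

We finally show that the running time in Theorem 2 has the right form.

**Theorem 3** *Let $\alpha\ge1$, $k\ge2$, $n\ge(1+\alpha)k$ and $0<\varepsilon<1$. Put $K=k-1$ and $\tilde\varepsilon=\varepsilon/(1+\alpha)$. Suppose that an algorithm makes at most $q$ queries and, on every instance of the $k$-PPSS on $n$ elements satisfying (1), achieves factor $(1+\alpha)(1-\varepsilon)$ with probability at least $\frac23$. Then*
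$$q\ge\frac16\Bigl(1+\frac{\tilde\varepsilon n}K\Bigr)^{\tilde\varepsilon K/2}-k .$$
*For $\alpha=1$, this holds even if the inputs are restricted to symmetric functions.*

**Proof.** Write $\bar S=V-S$, and put
$$p=\frac Kn,\qquad\kappa=\frac{1-p}p>\alpha,\qquad d=\tilde\varepsilon K,\qquad\beta_1=pK+d,\qquad\beta_2=(1-p)K+d .$$
For a $K$-element set $R$, consider the monotone submodular functions
$$\rho_0(S)=\min\{K,|S|\},\qquad\rho_R(S)=\min\bigl\{K,\ \min\{|S\cap R|,\beta_1\}+\min\{|S-R|,\beta_2\}\bigr\}.$$
For $\rho=\rho_0$ and $\rho=\rho_R$, define $f_0$ and $f_R$, respectively, by
$$u(S)=\rho(S)-p|S|,\qquad f(S)=(\kappa-\alpha)\,u(S)+(\alpha\kappa-1)\,u(\bar S).$$

*The instances are admissible.* We have
$$u(S)=\min_C\bigl\{d_C+(1-p)|S-C|+p|C-S|\bigr\}.$$
Here $C$ ranges over $\emptyset,V$ with $d_C=0$, and for $\rho_R$ also over $R,\bar R$ with $d_C=d$. So $u\ge0$, and $f$ is nonnegative and submodular. For $\alpha=1$ it is symmetric.

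Comparing the terms for $(S,C)$ and $(\bar S,\bar C)$ gives $u(S)\le\kappa u(\bar S)$. Hence
$$\alpha f(S)-f(\bar S)=(\alpha^2-1)\bigl(\kappa u(\bar S)-u(S)\bigr)\ge0,$$
which implies (1).

*The optima differ.* Take $\rho=\rho_0$ and any $k$-partition. Every $\bar V_i$ has at least $K$ elements, so $\sum_iu(\bar V_i)=K$. Moreover $\sum_i\rho_0(V_i)\ge2K$: either some member has at least $K$ elements, or the sum equals $n$. So $\sum_iu(V_i)\ge K$, and every $k$-partition has $f_0$-value at least $(\kappa-1)(1+\alpha)K$.

For $f_R$, the partition into $\bar R$ and the singletons of $R$ has value at most
$$(\kappa-\alpha)\beta_2+(\alpha\kappa-1)\beta_1=(\kappa-1)\bigl(K+(1+\alpha)d\bigr)=(\kappa-1)(1+\varepsilon)K .$$
The ratio of the two bounds exceeds $(1+\alpha)(1-\varepsilon)$.

*The functions are hard to distinguish.* Choose $R$ uniformly at random. For a fixed set $S$, fix a $K$-element set $S'$ that contains $S$ or is contained in it. If $|S'\cap R|$ is within $d$ of its mean $pK$, then $\rho_R(S)=\rho_0(S)$. Applying (7) for both $S$ and $\bar S$, we get
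$$\Pr[f_R(S)\ne f_0(S)]\le4\pi,\qquad\text{where }\pi=(1+\tilde\varepsilon n/K)^{-\tilde\varepsilon K/2}.$$

Fix the random bits of the algorithm and run it on $f_0$. Except with probability $4\pi(q+k)$, the functions $f_R$ and $f_0$ agree on all queried sets and all members of the output. In that case the algorithm gives the same output on $f_R$ and misses the required factor. Hence $4\pi(q+k)\ge\frac23$. □

For fixed $\alpha$, the bound is $\frac16\Phi(n,k,\varepsilon)^{\Omega(1)}-k$. Theorems 2 and 3 and (6) give the following threshold.

**Corollary 4** *Fix $\alpha\ge1$, and let $k=k(n)$ and $\varepsilon=\varepsilon(n)$ satisfy $2\le k\le n/(1+\alpha)$ and $0<\varepsilon\le\varepsilon_0$. In the oracle model, the $k$-PPSS under (1) can be approximated within factor $(1+\alpha)(1-\varepsilon)$ in randomized polynomial time if and only if $\varepsilon=O(\varepsilon^*(n,k))$. With $\alpha=1$, the same holds for the $k$-PP3S.* □

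## 6 Conclusion and Remark

For $\alpha\ge1$, we have replaced the term $\frac1k$ in the greedy splitting guarantee by any $\varepsilon\le\varepsilon_0$. For fixed $\alpha$ and $n\ge(1+\alpha)k$, the time needed is $(1+\varepsilon n/k)^{\Theta(\varepsilon k)}$ up to polynomial factors. The polynomial time gain is in the lower-order term, and Theorem 3 shows that the leading factor $1+\alpha$ cannot be lowered for fixed $\alpha$.

We have not optimized $\varepsilon_0$, and Theorem 2 improves on [18] only for $k>1/\varepsilon_0$. We claim no optimality when $\alpha$ grows with $k$, or for explicitly given graphs and hypergraphs. The case $\alpha<1$ and the target split problem of [18] are left open. For the latter, the 3-partitions in Lemma 5 need not have a target in every member.
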